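# Finite-sample quantum metrology beyond the hypothesis testing bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer, Khatri, Stilck França, Eisert and Faist showed that estimating a parameter to tolerance $\delta$ is at least as hard as discriminating states whose parameters are more than $2\delta$ apart. They asked when the resulting Chernoff rate is attained. We sharpen their bound to an identity and prove that, for continuous full-rank families with a nondegenerate hardest pair, the Chernoff rate is unattainable unless that pair commutes. We also construct a measurement that attains the pairwise log-fidelity rate for every finite-dimensional family. For regular noncommuting families at small tolerance, the optimal rate lies strictly between the values given by the quantum Fisher information and by the Wigner–Yanase information. In particular, collective measurements improve the minimax rate even for a single parameter.

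---

Probably approximately correct (PAC) metrology [1] judges a protocol by the probability that its estimate lands within $\delta$ of the true parameter. The central result of Ref. [1], Theorem 10 there, bounds this probability by that of a test between well-separated states. With $n$ copies of a state $\rho(t)$, the error therefore decays no faster than the smallest quantum Chernoff divergence [2,3] between such states permits. This rate is achieved by commuting families. The authors expected the same of sufficiently regular families in general, and posed the question as their Open Problem 5.

The expectation is natural. For finitely many hypotheses the worst pair determines the rate [4], and recent work gives single-shot versions of this principle [5,6]. Estimation theory suggests a different answer, namely $\mathcal F\delta^2/2$ at small $\delta$, where $\mathcal F$ is the quantum Fisher information [7].

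We show that both answers fail for noncommuting states. Consider the phase of a spin-1/2 particle whose Bloch vector has length $\nu$, and measure rates in units of $\mathcal F\delta^2/2$. For small $\nu$, the Chernoff bound is $1+\nu^2/4$ to leading order. The optimal rate lies between $1+\nu^4/9$ and $1+2\nu^4/9$, up to terms of order $\nu^6$.

Section I summarizes the results and Section II fixes notation. Sections III–VI contain the theorems, and Section VII returns to the example. All proofs, and a fuller comparison with earlier work, are in the supplementary material.

## I. Overview of the main results

▷ *An exact hypothesis testing bound.* Theorem 1 gives a formula for the optimal success probability. The bound of Ref. [1] is its restriction to block-diagonal matrices.

▷ *A converse below the Chernoff rate.* Theorem 2 uses pairs that are closer than $2\delta$. Corollary 3 shows that it is strictly stronger than the Chernoff bound when the hardest pair does not commute.

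▷ *A general-purpose measurement.* Theorem 4 gives a guarantee for every number of copies. By Corollary 5, pairwise fidelities determine the error exponent within a factor of two.

▷ *Two-sided Cramér–Rao-like bounds.* Theorem 6 separates the optimal rate from both the Fisher and the Wigner–Yanase value. Corollary 7 deduces an advantage for collective measurements.

## II. The setting

Let $t\mapsto\rho(t)$ be a family of states on $\mathbb C^d$, indexed by a compact interval $I$ of length greater than $2\delta$. An estimator is a POVM $Q$ on $\mathbb R$. The optimal Bayesian and minimax success probabilities are

$$\eta^*(\delta,\mu,\rho)=\sup_Q\int d\mu(t)\operatorname{Tr}\big[\rho(t)Q([t-\delta,t+\delta])\big],$$

$$\bar\eta^*(\delta,\rho)=\sup_Q\inf_{t\in I}\operatorname{Tr}\big[\rho(t)Q([t-\delta,t+\delta])\big].$$

Fix any prior $\mu$ of full support and put

$$R^-(\delta)=\liminf_{n\to\infty}-\tfrac1n\log\big(1-\bar\eta^*(\delta,\rho^{\otimes n})\big),\qquad R^+(\delta)=\limsup_{n\to\infty}-\tfrac1n\log\big(1-\eta^*(\delta,\mu,\rho^{\otimes n})\big).$$

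Every limit point of the Bayesian or the minimax exponent lies in $[R^-,R^+]$.

We write $F(b,c)=\|b^{1/2}c^{1/2}\|_1$ for the fidelity and $C(b,c)=-\log\inf_{0\le\alpha\le1}\operatorname{Tr}b^\alpha c^{1-\alpha}$ for the Chernoff divergence. Set

$$F_\delta=\sup_{|t-t'|>2\delta}F(\rho(t),\rho(t')),\qquad C_\delta=\inf_{|t-t'|>2\delta}C(\rho(t),\rho(t')).$$

The hypothesis testing bound yields [1, Corollary 12 and Theorem 13]

$$1-\bar\eta^*(\delta,\rho^{\otimes n})\ge\tfrac14F_\delta^{2n},\qquad R^+(\delta)\le C_\delta. \tag{1}$$

## III. An exact form of the hypothesis testing bound

Let a prior put weights $\mu_i$ on points $t_1\le\dots\le t_N$. Call $(i,j)$ *far* if $|t_i-t_j|>2\delta$. Let $\Gamma$ be the block matrix with blocks $\Gamma_{ij}=\sqrt{\mu_i\mu_j}\,\rho(t_i)^{1/2}\rho(t_j)^{1/2}$.

**Theorem 1 (Exact bound).** *For every family and every such prior,*

$$\eta^*(\delta,\mu,\rho)=\sup_P\sum_i\mu_i\operatorname{Tr}[\rho(t_i)P_i]=\inf_Z\operatorname{Tr}[\Gamma Z^{-1}]. \tag{2}$$

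*Here the $P_i$ are projectors on a space containing $\mathbb C^d$, with $P_iP_j=0$ for far pairs. The matrix $Z$ is positive definite, has $Z_{ii}=\mathbb 1$, and has $Z_{ij}=0$ whenever $i\ne j$ and $(i,j)$ is not far. The minimax value $\bar\eta^*(\delta,\rho)$ is the infimum of (2) over finitely supported priors.*

If all distinct pairs are far, (2) is the success probability of multi-hypothesis testing. Now split a prior into pieces that are each supported on mutually far points, and take $Z$ block diagonal. Then $\eta^*$ is at most the sum of the testing success probabilities of the pieces. This is Theorem 10 of Ref. [1] for discrete priors. Everything that bound loses is in the omitted blocks of $Z$.

## IV. Asymptotic rates for noncommuting states

Call $(s,s')$ an *inner pair* if $s<s'<s+2\delta$ and $[s'-2\delta,s+2\delta]$ lies in the interior of $I$. An estimator need not distinguish $s$ from $s'$, since any estimate $\tau\in[s'-\delta,s+\delta]$ is correct for both. But $\tau$ is wrong for parameters just beyond $\tau\pm\delta$, so it must be rare at $s$ and $s'$ as well. The estimator is thus a test between $s$ and $s'$ that seldom abstains.

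To quantify this for full-rank states, we use the $\alpha$-$z$ Rényi functional [8]

$$\psi_{\alpha,z}(b,c)=-\log\operatorname{Tr}\big(b^{\alpha/2z}c^{(1-\alpha)/z}b^{\alpha/2z}\big)^z.$$

It satisfies $\psi_{1/2,1/2}=-\log F$ and $\max_{0\le\alpha\le1}\psi_{\alpha,1}=C$. The sandwiched Rényi divergence is $\widetilde D_\gamma(b\|a)=\psi_{\gamma,\gamma}(b,a)/(1-\gamma)$. Define

$$H_r(b\|a)=\sup_{\gamma>1}\tfrac{\gamma-1}{\gamma}\big(r-\widetilde D_\gamma(b\|a)\big),$$

$$\bar H_r(s,s')=\inf_{s'-\delta\le\tau\le s+\delta}\tfrac12\Big[H_r\big(\rho(s)\|\rho(\tau-\delta)\big)+H_r\big(\rho(s')\|\rho(\tau+\delta)\big)\Big].$$

**Theorem 2 (Inner pair bound).** *Let the family be continuous and of full rank. For every inner pair and every $r<R^+(\delta)$, there are $\alpha,z$ with $\max\{\alpha,1-\alpha\}\le z\le1$ such that*

$$(2z-1)\,r+(2-2z)\,\bar H_r(s,s')\le\psi_{\alpha,z}(\rho(s),\rho(s')). \tag{3}$$

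At $z=1$ this is a Chernoff bound for states less than $2\delta$ apart. For noncommuting states with $s'-s$ near $2\delta$, that stronger bound holds whichever $z$ occurs in (3).

**Corollary 3 (The Chernoff rate requires commutativity).** *Let the family be continuous and of full rank. Suppose that $C(\rho(t_0),\rho(t_1))=C_\delta$ with $t_1=t_0+2\delta$, and that $C(\rho(s),\rho(s'))<C_\delta$ for every proper subinterval $[s,s']$ of $[t_0,t_1]$. If $[\rho(t_0),\rho(t_1)]\neq0$, then*

$$R^+(\delta)<C_\delta .$$

The two hypotheses on $C$ hold for a suitable pair whenever $C(\rho(t),\rho(t'))$ strictly increases as $[t,t']$ is enlarged. No amount of smoothness restores the rate expected in Ref. [1].

## V. A measurement with guaranteed performance

For a $d\times d$ matrix $g$, let $\Phi_t(g)=\sup_{t'>t+2\delta}\|\rho(t')^{1/2}g\|_1$, with $\sup\emptyset=0$. The symbol $\oint$ denotes the average over the unit circle $|\zeta|=1$.

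**Theorem 4 (Achievable rates).** *Let the family be arbitrary and let $r\ge0$. Suppose that for each $t$ there is a matrix-valued polynomial $g(\zeta)$ with $g(0)=\rho(t)^{1/2}$ and*

$$\oint\min\big\{\log\|g\|_2^2,\ r+2\log\Phi_t(g)\big\}\le-r. \tag{4}$$

*Then, for every $n$,*

$$1-\bar\eta^*(\delta,\rho^{\otimes n})\le(n+1)^{d^2}(2+nr)\,e^{-nr}.$$

The measurement is specified through its operator-valued distribution function. It requires no regularity of the family. Constant polynomials already give a counterpart to (1).

**Corollary 5 (Fidelity rate).** *Every family satisfies $R^-(\delta)\ge-\log F_\delta$. There are continuous qubit families whose minimax rate equals $-\log F_\delta=C_\delta/2$.*

## VI. Cramér–Rao-like bounds at small tolerance

Call a family *regular* if it is injective, continuously differentiable and of full rank, with $\dot\rho(t)\ne0$ everywhere. Work in an eigenbasis of $\rho(t)$ with eigenvalues $p_i$, and set $x_{ij}=\frac12\log(p_j/p_i)$. The quantum Fisher information defines an average,

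$$\mathcal F=\sum_{i,j}\frac{2|\dot\rho_{ij}|^2}{p_i+p_j},\qquad\langle f(x)\rangle=\frac1{\mathcal F}\sum_{i,j}\frac{2|\dot\rho_{ij}|^2}{p_i+p_j}f(x_{ij}).$$

Quotients at $x=0$ are read as limits. We need the following continuous functions of $t$:

$$\beta=\langle\tanh^2x\rangle,\qquad S=\Big\langle\frac{\sinh2x}{2x}\Big\rangle,\qquad\Psi(u)=\Big\langle\frac{(1+u)\tanh\frac{x}{1+u}}{\tanh x}\Big\rangle,\qquad W=\Psi(1).$$

We have $\beta=0$ exactly when $[\rho,\dot\rho]=0$. The product $W\mathcal F$ is the Wigner–Yanase information, and $2C_\delta/\delta^2\to\min_tW\mathcal F$ as $\delta\to0$. Finally, put

$$\kappa^-=1+\frac{\beta^2}{3(1+\beta)(3+\beta)},\qquad\kappa^+=\inf\frac{G_1S}{(\sqrt{G_1}+\sqrt S-\sqrt{G_0})^2}.$$

The infimum is over $G_1\ge G_0>0$ such that $(1-u)G_0+uG_1\ge\Psi(u)$ on $[0,1]$.

**Theorem 6 (Two-sided bound).** *For every regular family,*

$$\min_t\kappa^-\mathcal F\ \le\ \liminf_{\delta\to0}\frac{2R^-(\delta)}{\delta^2}\ \le\ \limsup_{\delta\to0}\frac{2R^+(\delta)}{\delta^2}\ \le\ \inf_t\kappa^+\mathcal F .$$

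*At every point, $\kappa^+\le1+\frac12(S-1)^2$. Wherever $[\rho,\dot\rho]\ne0$, we have $\kappa^->1$ and $\kappa^+<W$.*

On this scale the Cramér–Rao-like bound of Ref. [1, Theorem 18] corresponds to the constant $2$, and the Chernoff bound to $W$. When all $x_{ij}$ are small,

$$W-1\sim\beta/4,\qquad\kappa^--1\sim\beta^2/9,\qquad\tfrac12(S-1)^2\sim2\beta^2/9.$$

In that regime the Chernoff bound overstates the order of the correction to the Fisher rate. Our two corrections agree within a factor of two.

Ref. [1] also asks what is gained from coherent measurements. The lower bound answers this at the level of rates.

**Corollary 7 (Collective advantage).** *Let the family be regular, with $[\rho(t),\dot\rho(t)]\ne0$ for all $t$. For all small $\delta$, the rate $R^-(\delta)$ strictly exceeds the best minimax rate of protocols that measure the copies one after another, even adaptively.*

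## VII. Phase estimation with noisy spin-1/2 particles

Let $\rho(t)=\frac12(\mathbb 1+\nu\cos t\,\sigma_x+\nu\sin t\,\sigma_y)$, with $0<\nu<1$ and $I=[0,\pi]$. Then

$$C(\rho(t),\rho(t'))=-\log\Big[1-\big(1-\sqrt{1-\nu^2}\big)\sin^2\tfrac{t-t'}2\Big]$$

strictly increases with $|t-t'|$. Corollary 3 gives $R^+(\delta)<C_\delta$ for every $0<\delta<\pi/2$.

In Theorem 6 we have $\mathcal F=\beta=\nu^2$ and $S=\nu/[(1-\nu^2)\operatorname{artanh}\nu]$, which gives the expansions quoted in the introduction. Using the tangent to $\Psi$ at $0$ to bound $\kappa^+$ gives the following values.

| $\nu$ | $\kappa^-\ge$ | $\kappa^+\le$ | Chernoff value $W$ |
|---|---|---|---|
| 0.3 | 1.0008 | 1.0019 | 1.0236 |
| 0.5 | 1.0051 | 1.0146 | 1.0718 |
| 0.8 | 1.0228 | 1.1197 | 1.2500 |

## VIII. Future directions

We have not found the exact rate of a general noncommuting family, and we have not shown that $R^-=R^+$. A first step would be to close the gap between $\kappa^-$ and $\kappa^+$ for qubits. Theorem 2 uses full rank to compare neighbouring states, so singular families need a different argument. Extensions to channels also remain open.

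## IX. Discussion

An estimator must perform the tests at all thresholds with a single measurement. For commuting states this costs nothing in the rate. For the noncommuting families above it has a strictly positive cost, which at high noise removes nearly all of the advantage of the Chernoff bound over the Fisher rate. A smaller advantage survives, and it cannot be obtained by measuring one copy at a time.

---

# Supplementary material

## S1. Relation to prior art

The framework and the question are those of Ref. [1]. Its achievability theorem starts from a fixed sequence of measurements, and the rate is evaluated there for commuting families.

Hayashi [7] proved that $\mathcal F/2$ is the optimal large-deviation coefficient for strongly consistent estimators, and that it also bounds adaptive ones. He exceeded it at individual parameter values with superefficient estimators. Our gain holds uniformly in the parameter. This is consistent with his bound, because our estimator depends on $\delta$.

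Pairwise exponents are known to fail in composite testing [9,10], where regularized formulas are available [11]. Fidelity bounds for finite composite hypotheses appear in Ref. [12]. The example in Corollary 5 uses the group-averaging mechanism of Ref. [9]. Ji and Regula [13] study how abstention improves testing exponents. Theorem 2 exploits a regime in which it does not. The function $H_r$ is the strong converse exponent of Ref. [14].

Several of our tools have earlier sources:

- The first equality in (2) is an operator form of the decomposition of positive matrices with a chordal zero pattern [15]. Related Gram matrix criteria for perfect discrimination appear in Refs. [16,17].
- The log-determinant argument in Section S4 is familiar from stochastic regression [18].
- Condition (4) is in the spirit of complex interpolation [19] and Poletsky's analytic discs [20].
- The Hessian in Lemma 9 is known [21]. We include a derivation.

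## S2. The exact bound

*Proof of Theorem 1.* Dilate an estimator to a projective measurement, and let $P_i$ be the projector of the event $|\hat t-t_i|\le\delta$. Far pairs have disjoint events, so $\eta^*$ is at most the supremum in (2).

Conversely, given the $P_i$, let $E_k$ project onto the span of the ranges of $P_1,\dots,P_k$, with $E_0=0$. On outcome $E_k-E_{k-1}$ report $t_k+\delta$, and on the remaining outcome report anything. We have $P_i\le E_i$, and $P_iE_k=0$ whenever $t_k<t_i-2\delta$. Hence $P_i$ is dominated by the sum of the effects with $t_i-2\delta\le t_k\le t_i$. All these outcomes are correct for $t_i$. This proves the first equality.

Put $V_i=(\mu_i\rho(t_i))^{1/2}$ and $V=(V_1,\dots,V_N)$, so that $\Gamma=V^*V$. Then

$$1-\eta^*=\inf\|V-X\|_2^2,$$

where $X=(X_1,\dots,X_N)$ maps into a space containing $\mathbb C^d$ and satisfies $X_i^*X_j=0$ for far pairs. For one inequality take $X_i=P_iV_i$. For the other, let $P_i$ project onto the range of $X_i$.

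Let $X'$ be the component of $X$ in $\mathbb C^d$, and let $G=X^*X$. The pairs $(X',G)$ that arise are exactly those with $G\ge X'^*X'$. So we minimize

$$1-2\operatorname{Re}\operatorname{Tr}V^*X'+\operatorname{Tr}G$$

over this convex set, subject to $G_{ij}=0$ for far pairs. The point $(0,\mathbb 1)$ is strictly feasible, so Lagrange duality holds.

The multipliers replace $\operatorname{Tr}G$ by $\operatorname{Tr}ZG$, where $Z$ is Hermitian with the stated pattern. The dual function is $-\infty$ unless $Z\ge0$. For $Z>0$ it equals $1-\operatorname{Tr}\Gamma Z^{-1}$, attained at $X'=VZ^{-1}$. By concavity along the segment from $Z$ to $\mathbb 1$, singular $Z$ do not increase the supremum. This proves the second equality.

For the last claim, we may restrict the estimates to $I$. POVMs on $I$ form a convex weak-\* compact set. The success probability is affine and upper semicontinuous in $Q$, because the windows are closed. It is also affine in the prior. Fan's minimax theorem [22] therefore exchanges the supremum over $Q$ with the infimum over finitely supported priors. ∎

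## S3. Upper bounds on the rate

Fix full-rank states $b,c$, and write $b_k=b^{\otimes k}$, $c_k=c^{\otimes k}$. For any operator $Y$ on $k$ copies with $\operatorname{Tr}Y=1$, not necessarily Hermitian, define

$$v(Y)=\tfrac1k\Big(\log\|b_k^{-1/2}Y\|_2^2,\ \log\|Yc_k^{-1/2}\|_2^2,\ \log\|b_k^{-1/2}Yc_k^{-1/2}\|_\infty\Big).$$

**Lemma 8.** *The function $\psi_{\alpha,z}(b,c)$ is jointly concave for $0\le\alpha\le1$, $z\ge\frac12$. For a probability vector $w=(w_1,w_2,w_3)$, put $\alpha=w_1+w_3/2$ and $z=1-w_3/2$. Then $\inf_{k,Y}w\cdot v(Y)\le\psi_{\alpha,z}(b,c)$.*

*Proof.* Let $\Pi,\Pi'$ range over the spectral projectors of $b_k,c_k$, with eigenvalues $x,y$. Then

$$b_k^{\alpha/2z}c_k^{(1-\alpha)/2z}=\sum x^{\alpha/2z}y^{(1-\alpha)/2z}\,\Pi\Pi'.$$

There are at most $(k+1)^{2d}$ terms, and each is a compression of the sum. Since $\|\cdot\|_{2z}$ is a norm,

$$\psi_{\alpha,z}(b,c)=-\lim_{k\to\infty}\tfrac1k\log\max_{\Pi,\Pi'}\ x^\alpha y^{1-\alpha}\sum_i\sigma_i^{2z}, \tag{S1}$$

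where $\sigma_1\ge\sigma_2\ge\dots$ are the nonzero singular values of $\Pi\Pi'$. The logarithm of the maximum is convex in $(\alpha,z)$, which proves concavity.

Take a maximizing pair and a singular value decomposition $\Pi\Pi'=\sum_i\sigma_i|u_i\rangle\langle u_i'|$. The vectors lie in the ranges of $\Pi$ and $\Pi'$ respectively, so $\langle u_i'|u_i\rangle=\sigma_i$. Choose $m$ to maximize $m\sigma_m^{2z}$. Summing the harmonic series gives

$$\sum_i\sigma_i^{2z}\le(1+k\log d)\,m\sigma_m^{2z}.$$

Set $Y=\sum_{i\le m}|u_i\rangle\langle u_i'|\big/\sum_{i\le m}\sigma_i$. The three quantities inside the logarithms in $v(Y)$ are at most

$$\frac1{xm\sigma_m^2},\qquad\frac1{ym\sigma_m^2},\qquad\frac1{\sqrt{xy}\,m\sigma_m}.$$

Thus $k\,w\cdot v(Y)\le-\log(x^\alpha y^{1-\alpha}m\sigma_m^{2z})$. Now let $k\to\infty$ and use (S1). ∎

*Proof of Theorem 2.* For infinitely many $n$ there is an estimator $Q_n$ with Bayesian error at most $e^{-nr}$. Write $\mathbb P_t(B)=\operatorname{Tr}\rho(t)^{\otimes n}Q_n(B)$. The notation $a_n\lesssim e^{-nu}$ means $\liminf-\frac1n\log a_n\ge u$ along these $n$.

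*Step 1: pointwise errors.* For every interior $t$,

$$\mathbb P_t(|\hat t-t|\ge\delta)\lesssim e^{-nr}. \tag{S2}$$

Indeed, given $\varepsilon>0$, choose an interval $U=(t-h,t)\subset I$ such that $\rho(t)\le e^\varepsilon\rho(u)$ for $u\in U$. The event $\hat t\ge t+\delta$ is an error for all $u\in U$. So

$$\mu(U)\,e^{-n\varepsilon}\,\mathbb P_t(\hat t\ge t+\delta)\le e^{-nr},$$

and $\mu(U)>0$. The other tail is symmetric.

*Step 2: abstention is rare.* Put $b=\rho(s)$ and $c=\rho(s')$. Let $M_+=Q_n((s+\delta,\infty))$ and $M_-=Q_n((-\infty,s'-\delta))$. By (S2), both $\operatorname{Tr}b_nM_+$ and $\operatorname{Tr}c_nM_-$ are $\lesssim e^{-nr}$.

Given $\varepsilon>0$, partition $[s'-\delta,s+\delta]$ into finitely many intervals $B_j$ with endpoints $\tau_j<\tau_{j+1}$, so short that $\rho(\tau_j+\delta)\le e^\varepsilon\rho(\tau_{j+1}+\delta)$. Then (S2) gives

$$\mathbb P_{\tau_j-\delta}(B_j)\lesssim e^{-nr},\qquad\mathbb P_{\tau_j+\delta}(B_j)\lesssim e^{-n(r-\varepsilon)}.$$

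For $\gamma>1$, the divergence $\widetilde D_\gamma$ is additive and does not increase under measurements [14,19]. Therefore

$$\mathbb P_t(B)\le\Big(\mathbb P_u(B)\,e^{n\widetilde D_\gamma(\rho(t)\|\rho(u))}\Big)^{(\gamma-1)/\gamma}. \tag{S3}$$

Since $H_{r-\varepsilon}\ge H_r-\varepsilon$, the effects $M_j=Q_n(B_j)$ satisfy

$$\sqrt{\operatorname{Tr}b_nM_j\,\operatorname{Tr}c_nM_j}\lesssim e^{-n(\bar H_r-\varepsilon)}.$$

*Step 3: testing against an operator.* The effects $M_\pm,M_j$ sum to $\mathbb 1$. Hölder's inequality, together with $M_\pm^2\le M_\pm$, shows that every $Y_n$ of unit trace obeys

$$\begin{aligned}1\le{}&\sqrt{\operatorname{Tr}b_nM_+}\;\|b_n^{-1/2}Y_n\|_2+\sqrt{\operatorname{Tr}c_nM_-}\;\|Y_nc_n^{-1/2}\|_2\\&+\sum_j\sqrt{\operatorname{Tr}b_nM_j\operatorname{Tr}c_nM_j}\;\|b_n^{-1/2}Y_nc_n^{-1/2}\|_\infty.\end{aligned}$$

For the last term we used $\|c_n^{1/2}M_jb_n^{1/2}\|_1\le\|c_n^{1/2}M_j^{1/2}\|_2\|M_j^{1/2}b_n^{1/2}\|_2$.

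Suppose some $Y$ on $k$ copies had $v(Y)<(r,r,\bar H_r)$ in every coordinate. Take $Y_n=Y^{\otimes\lfloor n/k\rfloor}$, padded with fewer than $k$ copies of $b$. For small $\varepsilon$ the right-hand side would tend to zero, a contradiction.

*Step 4: separation.* Tensor products show that the closure of the set of all $v(Y)$ is convex. By Step 3 it misses the open orthant below $(r,r,\bar H_r)$. Hence there is a probability vector $w$ with

$$w\cdot v(Y)\ge(w_1+w_2)r+w_3\bar H_r\quad\text{for all }Y.$$

Lemma 8 now gives (3), because $w_3=2-2z$. The constraints on $\alpha,z$ follow from $z-\alpha=w_2$ and $z-(1-\alpha)=w_1$. ∎

*Proof of Corollary 3.* For a pair $b,c$, let $C^{(2)}=\max_{0\le\alpha\le1}\psi_{\alpha,2}$, attained at $\alpha'$. For $z\le1$, the point $\frac1{2-z}(\alpha,z)+\frac{1-z}{2-z}(\alpha',2)$ has second coordinate $1$. Concavity gives

$$\psi_{\alpha,z}\le C-(1-z)(C^{(2)}-C). \tag{S4}$$

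If $[b,c]\ne0$, then $C^{(2)}>C$. Indeed, the optimizer $\alpha$ for $C$ lies in $(0,1)$, since $\psi_{0,1}=\psi_{1,1}=0<C$. With $A=b^{\alpha/2}$ and $B=c^{(1-\alpha)/2}$,

$$e^{-\psi_{\alpha,1}}-e^{-\psi_{\alpha,2}}=\operatorname{Tr}A^2B^2-\operatorname{Tr}ABAB=\tfrac12\|[A,B]\|_2^2>0.$$

As $|I|>2\delta$, we may assume by symmetry that $t_1<\max I$. Take $s=t_0+h$ and $s'=t_1+h'$. Here $h>0$ is small, and $h'\in(0,h)$ is so small that $C(\rho(s),\rho(s'))<C_\delta$. This is an inner pair.

If $b\le e^\Delta a$, then $\widetilde D_\gamma(b\|a)\le\Delta$, and so $H_r(b\|a)\ge r-\Delta$. By continuity and full rank, $\bar H_r\ge r-\Delta_h$, where $\Delta_h\to0$ as $h\to0$ and $\Delta_h$ does not depend on $r$. The gap $C^{(2)}-C$ is continuous and is positive at $(\rho(t_0),\rho(t_1))$. So we can fix $h$ with $2\Delta_h\le C^{(2)}-C$ at $(\rho(s),\rho(s'))$.

For every $r<R^+$, (3) and (S4) then give

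$$r\le\psi_{\alpha,z}+2(1-z)\Delta_h\le C(\rho(s),\rho(s')).$$

Hence $R^+\le C(\rho(s),\rho(s'))<C_\delta$. ∎

## S4. Lower bounds on the success probability

*Proof of Theorem 4.* Schur–Weyl duality gives $X^{\otimes n}\cong\bigoplus_\lambda\pi_\lambda(X)\otimes\mathbb 1_{m_\lambda}$. Put $\widehat X=\bigoplus_\lambda m_\lambda\pi_\lambda(X)$. This operator acts on a space of dimension $D\le(n+1)^{d^2}$. It is obtained from $X^{\otimes n}$ by the channel that measures $\lambda$ and discards the multiplicity space. For $X,X'\ge0$,

$$\operatorname{Tr}\widehat X=(\operatorname{Tr}X)^n,\qquad\operatorname{Tr}\widehat X\widehat{X'}\le F(\widehat X,\widehat{X'})^2=F(X,X')^{2n}. \tag{S5}$$

By Theorem 1, it suffices to treat a prior on points $t_1<\dots<t_N$. Let $\xi=e^{-nr}$ and $\hat\rho_i=\widehat{\rho(t_i)}$, and define

$$A_k=\sum_{j\ge k}\mu_j\hat\rho_j,\qquad T_k=A_k(A_k+\xi)^{-1}.$$

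Operator monotonicity gives $\mathbb 1\ge T_1\ge\dots\ge T_{N+1}=0$. On outcome $T_k-T_{k+1}$ report $t_k-\delta$, and on outcome $\mathbb 1-T_1$ report anything.

Let $k(i)$ be the first index with $t_k>t_i+2\delta$, or $N+1$ if there is none. The outcomes $i\le k<k(i)$ are correct for $t_i$. So the error is at most

$$\sum_i\mu_i\operatorname{Tr}\hat\rho_i(\mathbb 1-T_i)+\sum_i\mu_i\operatorname{Tr}\hat\rho_iT_{k(i)}.$$

By concavity of $\log\det$, the first sum satisfies

$$\xi\sum_i\operatorname{Tr}\big[(A_i-A_{i+1})(A_i+\xi)^{-1}\big]\le\xi\sum_i\log\frac{\det(A_i+\xi)}{\det(A_{i+1}+\xi)}\le\xi D\log(1+1/\xi)\le\xi D(1+nr).$$

For the second sum, fix $i$. Put $T=T_{k(i)}$, and take the polynomial $g$ belonging to $t_i$. The function

$$p(\zeta)=\operatorname{Tr}\big[T\,\widehat{gg^*}\big]=\Big\|T^{1/2}\bigoplus_\lambda\sqrt{m_\lambda}\,\pi_\lambda(g(\zeta))\Big\|_2^2$$

is a sum of squared moduli of polynomials, so $\log p$ is subharmonic. From $T\le\mathbb 1$, $T\le A_{k(i)}/\xi$ and (S5),

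$$p\le\min\big\{\|g\|_2^{2n},\ e^{nr}\Phi_{t_i}(g)^{2n}\big\}.$$

The submean inequality and (4) give $\operatorname{Tr}\hat\rho_iT=p(0)\le\xi$. Adding the two bounds proves the theorem. ∎

*Proof of Corollary 5.* The constant polynomial satisfies (4) for every $r\le-\log F_\delta$.

For the example take $I=[0,10\pi]$, $\delta=3\pi$ and the pure states $\cos\vartheta(t)|0\rangle+e^{it}\sin\vartheta(t)|1\rangle$. Here $\vartheta$ is continuous, equals $\vartheta_0\in(0,\pi/4)$ on $[0,4\pi]$, and equals $\pi/2-\vartheta_0$ on $[6\pi,10\pi]$. Parameters more than $2\delta$ apart lie one in each of these intervals. Hence $F_\delta=\sin2\vartheta_0$ and $C_\delta=-2\log F_\delta$.

Comparing an estimate with $5\pi$ tests $t\in[0,2\pi)$ against $t\in(8\pi,10\pi]$. The uniform averages of the $n$-copy states over these two ranges are diagonal in the Dicke basis. They are binomial distributions with parameters $\sin^2\vartheta_0$ and $\cos^2\vartheta_0$. Their classical Chernoff exponent is $-\log\sin2\vartheta_0$, which bounds the minimax rate from above. ∎

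## S5. Small tolerance

**Lemma 9.** *As states $b,c$ tend to a full-rank state $\rho$,*

$$\psi_{\alpha,z}(b,c)=\sum_{i,j}\frac{|(c-b)_{ij}|^2}{p_i+p_j}\,m_{\alpha,z}(x_{ij})+o(\|c-b\|^2),\qquad m_{\alpha,z}(x)=\frac{z\sinh\frac{\alpha x}z\,\sinh\frac{(1-\alpha)x}z}{\tanh x\,\sinh\frac xz},$$

*uniformly for $(\alpha,z)$ in compact subsets of $\mathbb R\times(0,\infty)$. In particular, $m_{1/2,1/2}=\frac14$.*

*Proof.* Put $q(b,c)=\operatorname{Tr}(AB)^z$, with $A=b^{\alpha/z}$ and $B=c^{(1-\alpha)/z}$. This is analytic in all variables, and $\partial_bq=z\operatorname{Tr}[\dot AA^{-1}(AB)^z]$.

On the diagonal $b=c$ we have $q=1$, and both first derivatives vanish in traceless directions. Differentiating along the diagonal gives $\partial_c^2q=-\partial_b\partial_cq$ there. The divided-difference formula for derivatives of matrix functions yields, at $b=c=\rho$,

$$\partial_b\partial_cq[X,X]=z\sum_{i,j}|X_{ij}|^2\frac{(p_i^{\alpha/z}-p_j^{\alpha/z})(p_i^{(1-\alpha)/z}-p_j^{(1-\alpha)/z})}{(p_i-p_j)(p_i^{1/z}-p_j^{1/z})}=2\sum_{i,j}\frac{|X_{ij}|^2}{p_i+p_j}m_{\alpha,z}(x_{ij}).$$

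Expand $q$ in $c$ around $b$, and use the continuity of the Hessian. ∎

*Proof of Theorem 6, upper bound.* Fix $t$ and $\kappa>0$. Suppose that $r=\kappa\mathcal F\delta^2/2<R^+(\delta)$ along a sequence $\delta\to0$. We show that $\kappa\le\kappa^+$. All exponents below are in units of $\mathcal F\delta^2/2$.

Choose $t_\delta\to t$ at distance more than $2\delta$ from the ends of $I$. Fix $h\in(0,1)$, and take the inner pair $s,s'=t_\delta\mp(1-h)\delta$.

For $0\le\alpha\le1$, the function $m_{\alpha,z}$ is largest at $\alpha=\frac12$. With $u=2z-1$, Lemma 9 gives

$$\psi_{\alpha,z}(\rho(s),\rho(s'))\le(1-h)^2\Psi(u)+o(1).$$

Next let $\gamma=1/\theta$ with $0<\theta<1$. Then

$$-\theta\,m_{\gamma,\gamma}(x)=\frac{\cosh x\,\sinh((1-\theta)x)}{\sinh\theta x}\le\frac{1-\theta}\theta\,\frac{\sinh2x}{2x}.$$

So for two parameters at distance $k\delta$, both tending to $t$,

$$H_r\ge(1-\theta)(\kappa-k^2S/\theta)-o(1),$$

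uniformly for $k\in[0,2h]$. The supremum of the main term over $\theta$ is $(\sqrt\kappa-k\sqrt S)_+^2$. By compactness, finitely many $\theta$ approximate it uniformly in $k$.

This function of $k$ is convex, and the two distances in $\bar H_r$ add up to $2h\delta$. Therefore

$$\bar H_r\ge\kappa'-o(1),\qquad\kappa'=(\sqrt\kappa-h\sqrt S)_+^2.$$

Passing to a subsequence in (3), we find $u\in[0,1]$ with

$$u\kappa+(1-u)\kappa'\le(1-h)^2\big[uG_1+(1-u)G_0\big]$$

for any admissible $G_0,G_1$. Hence either $\kappa\le(1-h)^2G_1$ or $\kappa'\le(1-h)^2G_0$. It follows that

$$\sqrt\kappa\le\max\big\{(1-h)\sqrt{G_1},\ (1-h)\sqrt{G_0}+h\sqrt S\big\}.$$

Letting $h\to(\sqrt{G_1}-\sqrt{G_0})/(\sqrt{G_1}-\sqrt{G_0}+\sqrt S)$ gives $\kappa\le\kappa^+$.

It remains to estimate $\kappa^+$. For $x>0$, the function $y\mapsto y\tanh(x/y)$ is concave with positive derivative. So $\Psi$ is concave and nondecreasing, with $\Psi(0)=1$, and $\Psi'(1)>0$ if $[\rho,\dot\rho]\ne0$. In that case the tangent at $u=1$ has $G_1=W>G_0$, which gives $\kappa^+<W$.

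The tangent at $u=0$ has $G_0=1$ and $G_1=\langle2-2x/\sinh2x\rangle\le S$. So $(G_0,G_1)=(1,S)$ is admissible. With $y=\sqrt S-1$,

$$\kappa^+\le\Big(1+\frac{y^2}{1+2y}\Big)^2\le1+2y^2+\tfrac12y^3\le1+\tfrac12(S-1)^2.\qquad∎$$

*Proof of Theorem 6, lower bound.* Let $r=r_0\delta^2/2$ with $0<r_0<\min_t\kappa^-\mathcal F$. By compactness of $I$, it suffices to verify (4) for all $(t,\delta)$ near $(t_*,0)$, for each fixed $t_*$. Evaluate $\rho,\dot\rho,\mathcal F,\beta$ at $t_*$, and put $\kappa=r_0/\mathcal F<\kappa^-$.

*Step 1: the polynomial.* Let $\phi,\chi$ be scalar polynomials vanishing at $0$. Put $J=\tanh x$, so that $J_{ij}=(p_j-p_i)/(p_i+p_j)$. Define

$$K_{ij}(\zeta)=\frac{2\dot\rho_{ij}}{p_i+p_j}\big[\phi(\zeta)+(J_{ij}-\beta)\chi(\zeta)\big],\qquad g=\big(\mathbb 1+\tfrac\delta2K\big)\rho(t)^{1/2}.$$

The odd moments of $J$ vanish and $\langle J^2\rangle=\beta$. Hence

$$\operatorname{Tr}K\rho K^*=\mathcal F\big\langle(1+J)\,|\phi+(J-\beta)\chi|^2\big\rangle=\mathcal F\big[|\phi|^2+\beta(1-\beta)|\chi|^2\big].$$

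Since $\oint K=0$, Jensen's inequality gives

$$\oint\log\|g\|_2^2\le\frac{\mathcal F\delta^2}4\oint\big[|\phi|^2+\beta(1-\beta)|\chi|^2\big]+o(\delta^2). \tag{S6}$$

*Step 2: fidelities.* We have $\operatorname{Tr}K\rho=0$. So the state $\omega=gg^*/\|g\|_2^2$ equals $\rho(t)+\delta\,\Xi+o(\delta)$, where $\Xi=\frac12(K\rho+\rho K^*)$ has entries

$$\Xi_{ij}=\dot\rho_{ij}\Big[\operatorname{Re}\phi+(J_{ij}^2-\beta)\operatorname{Re}\chi+\mathrm iJ_{ij}\operatorname{Im}\big(\phi+(1-\beta)\chi\big)\Big].$$

Let $t'=t+k\delta$ with $k>2$. Apply Lemma 9 to $\rho(t')-\omega=\delta(k\dot\rho-\Xi)+o(\delta)$, and use $\langle J^2-\beta\rangle=0$. This gives

$$-2\log F(\rho(t'),\omega)\ge\frac{\mathcal F\delta^2}4\Big[(2-\operatorname{Re}\phi)_+^2+\beta\big(\operatorname{Im}\phi+(1-\beta)\operatorname{Im}\chi\big)^2\Big]-o(\delta^2), \tag{S7}$$

uniformly for $|\zeta|=1$ and bounded $k$.

The same bound holds for all larger $k$. Indeed, regularity implies $\|\rho(t')-\rho(t)\|_1\ge c_0|t'-t|$ for some $c_0>0$, and $-2\log F(\rho(t'),\omega)\ge\frac14\|\rho(t')-\omega\|_1^2$.

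In (4), use the second entry of the minimum on an arc $E$ and the first entry elsewhere. By (S6) and (S7), it is enough to have

$$\oint\big[|\phi|^2+\beta(1-\beta)|\chi|^2\big]+\oint 1_E\Big[2\kappa-(2-\operatorname{Re}\phi)_+^2-\beta\big(\operatorname{Im}\phi+(1-\beta)\operatorname{Im}\chi\big)^2\Big]<-2\kappa. \tag{S8}$$

The left side is continuous in $L^2$. We may therefore use any $\phi,\chi$ in the Hardy space $H^2$ that vanish at $0$, and approximate them by polynomials afterwards.

*Step 3: the scalar functions.* Let $E$ be symmetric under conjugation, with measure $1-\theta$. For $a>0$, let $\phi$ be the function with $\phi(0)=0$ whose real part is $-a\theta$ on $E$ and $a(1-\theta)$ elsewhere. Its real part is bounded, so it lies in $H^p$ for all finite $p$. Its imaginary part $y$ is odd.

The identities $\oint\operatorname{Re}(\phi^2)=\oint\operatorname{Re}(\phi^3)=0$ give

$$\oint|\phi|^2=2a^2\theta(1-\theta),\qquad M:=\oint1_E\,y^2=\tfrac13a^2\theta(1-\theta)(2-\theta).$$

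Choose $\chi$ with $\operatorname{Im}\chi=1_E\,y/(1+\beta)$, which has mean zero. Then $\oint|\chi|^2=2M/(1+\beta)^2$. The two terms of (S8) that contain $\beta$ add up to $-2\beta M/(1+\beta)$.

With $q=3(1+\beta)/(3+\beta)$, the left side of (S8) is therefore

$$(1-\theta)\big[2\kappa-4-4a\theta+a^2\theta(2-\theta)/q\big].$$

Take $a=2q/(2-\theta)$ and write $v=\theta/(2-\theta)$. Condition (S8) becomes $\kappa<(1-v)(1+qv)$. At $v=(q-1)/(2q)$, the right side equals

$$1+\frac{(q-1)^2}{4q}=\kappa^-.$$

So (4) holds, and Theorem 4 gives $R^-(\delta)\ge r_0\delta^2/2$ for all small $\delta$. ∎

*Proof of Corollary 7.* The hypothesis gives $\min_t\kappa^-\mathcal F>\min_t\mathcal F$. So it suffices to bound the rate of sequential protocols by $(\min_t\mathcal F+o(1))\delta^2/2$. The argument adapts that of Ref. [7].

Fix an interior $t$ and $\gamma>1$, and let $\ell=\gamma\delta$. For every one-copy measurement, the likelihood ratio of $\rho(t)$ to $\rho(t\pm\ell)$ is $1+O(\ell)$, uniformly in the measurement. The order-$\gamma$ Rényi divergence of the outcomes is thus $\frac\gamma2(1+O(\ell))$ times their $\chi^2$ divergence.

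Classical Fisher information never exceeds quantum Fisher information [23]. Applied to the line segment between the two states, this bounds the $\chi^2$ divergence by $\mathcal F\ell^2+o(\ell^2)$. Conditioning on one copy at a time, the Rényi divergence of the full records is at most $n(\gamma^3\mathcal F+o(1))\delta^2/2$.

One of the events $\hat t\ge t$ and $\hat t\le t$ has probability at least $\frac12$ at $t$. It is an error at $t-\ell$ or at $t+\ell$, respectively. The classical form of (S3) then bounds the rate by $(\gamma^3\mathcal F+o(1))\delta^2/2$. Let $\gamma\to1$ and take the infimum over $t$. ∎
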